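# A Short Proof of the Capacity Theorem for the Sparse Discrimination Perceptron

Claude

*Autonomous unpublished manuscript*

Itskov and Abbott showed that a perceptron with $N$ inputs, built to respond to $q$ selected stimuli, is likely to make no errors over a number of trials exponential in $N/q$. Their setting, which we keep, has independent standard Gaussian stimuli, Gaussian noise, a threshold lowered by a fixed fraction, and $q$ of order $N^\beta$ with $0\le\beta<1$. We give a short, self-contained proof based on the centroid of the selected stimuli, a union bound raised to a power, and one Gaussian integral. The proof also improves the correction $N^\delta$ subtracted from the logarithm of the capacity, replacing the condition $\delta>\max(3/4-\beta,0)$ by $\delta>\max(1/2-\beta,0)$. No other positive $\delta$ suffices.

---

A neuron can be highly selective even when its inputs are not. Kenyon cells of the locust respond to few odors, although the projection neurons that drive them respond to many [1]. The simplest model of such a cell is the perceptron [2], which fires when the product $w\cdot u$ of a weight vector and an $N$-dimensional input reaches a threshold $\theta$.

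The classical theory of this model assumes that every input to be classified is known in advance, and it finds a capacity proportional to $N$ [3,4]. Itskov and Abbott [5] instead constructed the weights from $q$ selected stimuli alone and counted the new, random stimuli that the neuron can reject. For $q$ growing as a sublinear power of $N$, they found a capacity exponential in $N/q$, and likewise for responses to noisy copies of the selected stimuli.

Their proof, the only earlier one that we know, has two main steps. It first expresses the weights through an inverse Gram matrix and invokes a theorem on Wishart matrices to find the distribution of their length. It then shows that the error probability is self-averaging, by combining a derivative estimate with a general inequality for functions of a concentrated random variable. We replace the first step by an orthogonal projection and remove the second. A single exponential bounds both the averaged error probability and its self-averaging approximation, so the two never have to be compared.

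The tools that we use are old. The $\chi^2$ law for the distance to the affine hull of Gaussian points appears in Ref. [5] and in stochastic geometry; see Ref. [6] and Theorem 2.7(a) of Ref. [7]. A short derivation for $q=N$ is given in Ref. [8]. We obtain it from the textbook independence of a Gaussian sample mean and its residuals. Raising a union bound to a power before averaging is Gallager's device from coding theory [9]. Related stochastic separation theorems treat a single selected point, for Gaussian and more general distributions [10,11], or use weights along the centroid of several points drawn from a ball [12]. Our contribution is the short route to the theorem of Ref. [5] and the exact range of its correction exponent.

In the model, the selected stimuli $\xi^1,\ldots,\xi^q$, with $1\le q<N$, and all nonselected stimuli are independent standard Gaussian vectors in $\mathbb R^N$. Each new presentation of $\xi^i$ produces the input $\xi^i+\eta$, where $\eta$ is independent Gaussian noise with mean zero and covariance $\sigma^2I$. We ask for the probability of at least one false positive among $r$ nonselected stimuli, and of at least one false negative among a total of $s$ noisy presentations. Angle brackets denote averages over the selected stimuli. A capacity is the number of trials that can be allowed while the averaged error probability tends to zero. We write $q\sim N^\beta$ when $q/N^\beta$ stays between two positive constants.

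The perceptron of Ref. [5] is built from the hyperplane through the selected stimuli that lies farthest from the origin. To find it, introduce the centroid and the span of the residuals,

$$
m=\frac1q\sum_{i=1}^q\xi^i,\qquad V=\operatorname{span}\{\xi^1-m,\ldots,\xi^q-m\}.
$$

Let $w_0$ be the orthogonal projection of $m$ onto $V^\perp$, and put $d=|w_0|$. Every $\xi^i-w_0$ lies in $V$, so

$$
w_0\cdot\xi^i=d^2,\qquad i=1,\ldots,q. \tag{1}
$$

Suppose that $v$ is the point nearest the origin on any hyperplane through the $\xi^i$. That hyperplane contains their affine hull $m+V$, and hence $w_0$. Therefore $|w_0|^2=|v|^2+|w_0-v|^2$, and $w_0$ is the unique longest such $v$. It is thus the vector used in Ref. [5]. As there, the neuron fires when $w_0\cdot u\ge(1-\kappa)d^2$, where $0\le\kappa<1$.

Both kinds of error have the same form. Fix the selected stimuli, let $Z$ be a standard Gaussian number, and write $Q(x)=\Pr(Z\ge x)$. For a nonselected stimulus, $w_0\cdot u$ is distributed as $dZ$, so a false positive has probability $Q((1-\kappa)d)$. For a noisy selected stimulus, Eq. (1) shows that $w_0\cdot u$ is distributed as $d^2+\sigma dZ$, so a false negative has probability $Q(\kappa d/\sigma)$. The probability of at least one error in $t$ trials is therefore $F(d^2)$, where

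$$
F(x)=1-\bigl[1-Q(\sqrt{bx})\bigr]^t. \tag{2}
$$

Here $b=(1-\kappa)^2$ and $t=r$ for false positives, while $b=\kappa^2/\sigma^2$ and $t=s$ for false negatives.

The distribution of $d$ can be read off from the construction. The centroid and the residuals are jointly Gaussian, and $\operatorname{Cov}(m,\xi^i-m)=I/q-I/q=0$, so $m$ is independent of $V$. The $\xi^i$ are linearly independent with probability one, so $V^\perp$ has dimension $n=N-q+1$. Given $V$, the vector $\sqrt q\,w_0$ is the projection onto $V^\perp$ of the standard Gaussian vector $\sqrt q\,m$. It follows that

$$
qd^2\ \text{is distributed as}\ Z_1^2+\cdots+Z_n^2, \tag{3}
$$

with independent standard Gaussian numbers $Z_j$.

We can now state the capacity theorem. *Fix $\sigma>0$, $0\le\kappa<1$, and $0\le\beta<1$, and let $q\sim N^\beta$. For either kind of error, suppose that*

$$
\ln t<\frac{bN}{2q}-N^\delta\quad\text{for a constant }\delta>\max(1/2-\beta,\,0). \tag{4}
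$$

*Then $\langle F(d^2)\rangle\to0$ and $F(\langle d^2\rangle)\to0$ as $N\to\infty$.*

The first limit is the capacity bound. Together, the two limits show that the approximation $\langle F(d^2)\rangle\approx F(\langle d^2\rangle)$ has vanishing absolute error, which is the self-averaging statement of Ref. [5]. Both conclusions were proved there for $\delta>\max(3/4-\beta,0)$. (The false-positive bound in Eq. (4) of that paper is printed with $1-\kappa^2$. Its derivation gives $(1-\kappa)^2$, and we show below that this coefficient cannot be increased.)

To prove the theorem, we use the union bound and the Chernoff bound $Q(x)\le e^{-x^2/2}$ for $x\ge0$. For every $0<\rho\le1$, they give

$$
F(x)\le\min\bigl(1,\,te^{-bx/2}\bigr)\le t^\rho e^{-\rho bx/2}.
$$

The right side is convex in $x$, so by Jensen's inequality its average bounds $F(\langle d^2\rangle)$ as well as $\langle F(d^2)\rangle$. By Eq. (3), that average is a product of $n$ copies of the Gaussian integral $\mathrm E\,e^{-yZ^2/2}=(1+y)^{-1/2}$, with $y=\rho b/q$. Thus

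$$
\max\bigl\{\langle F(d^2)\rangle,\,F(\langle d^2\rangle)\bigr\}\le t^\rho\left(1+\frac{\rho b}{q}\right)^{-n/2}. \tag{5}
$$

Choose $\rho=\min(1,q/\sqrt N)$. Using $\ln(1+y)\ge y-y^2/2$ and $N-q\le n\le N$, we find that the logarithm of the right side is at most

$$
\rho\ln t-\frac{\rho bn}{2q}+\frac{\rho^2b^2n}{4q^2}\;\le\;-\rho\left(\frac{bN}{2q}-\ln t\right)+\frac b2+\frac{b^2}{4}. \tag{6}
$$

Under condition (4), this tends to $-\infty$, because $\rho N^\delta=\min(N^\delta,\,qN^{\delta-1/2})\to\infty$. The proof is complete.

The single-trial conclusions of Ref. [5] follow as quickly. For $b>0$ and $q\sim N^\beta$ with $\beta<1$, setting $t=\rho=1$ in Eq. (5) bounds the averaged error probability by $\exp[-bn/(2q+2b)]$, since $\ln(1+y)\ge y/(1+y)$. This is exponentially small in $N^{1-\beta}$.

For the dense case $q\sim N$, note that $F(d^2)$, as a function of $d$, has slope at most $t\sqrt{b/2\pi}$ in absolute value. Equation (3) gives $\langle d^2\rangle=n/q$ and $\operatorname{Var}(d^2)=2n/q^2$. Because $|d-c|\le|d^2-c^2|/c$ for $c=\sqrt{n/q}$, we obtain

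$$
\bigl|\langle F(d^2)\rangle-F(\langle d^2\rangle)\bigr|\le t\sqrt{\frac b{2\pi}}\sqrt{\frac{\operatorname{Var}(d^2)}{\langle d^2\rangle}}=t\sqrt{\frac{b}{\pi q}}. \tag{7}
$$

Self-averaging therefore also holds for fixed $t$ when $q\sim N$. In that case $n/q$ is bounded, so the error probability stays away from zero even on one trial, and the capacity is zero.

We next show that condition (4) is sharp, a fact that is not needed for any of the results above. Let $b>0$ and $q\sim N^\beta$ with $0\le\beta<1$, and suppose that, for a constant $a\ge0$,

$$
\ln t\ge\frac{bN}{2q}+\ln N-\frac{a\sqrt N}{q}. \tag{8}
$$

By Eq. (3) and the central limit theorem, the event $qd^2\le n-2a\sqrt N/b$ has limiting probability $Q(\sqrt2\,a/b)$. On this event, $d^2\le N$ and $te^{-bd^2/2}\ge N$.

Let $\varphi$ be the standard Gaussian density. For $x\ge0$ we have $Q(x)\ge\varphi(x)/(1+x)$, because the difference has derivative $-x\varphi(x)/(1+x)^2$ and vanishes at infinity. On the same event, then,

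$$
tQ(\sqrt b\,d)\ge\frac{N}{\sqrt{2\pi}\,(1+\sqrt{bN})}\to\infty .
$$

Since $F(d^2)\ge1-\exp[-tQ(\sqrt b\,d)]$, we conclude that

$$
\liminf_{N\to\infty}\,\langle F(d^2)\rangle\ge Q(\sqrt2\,a/b)>0. \tag{9}
$$

Taking $a=0$ and comparing with condition (4) shows that the capacity is $\exp[(1+o(1))bN/(2q)]$. If $\beta<1/2$ and $0<\delta\le1/2-\beta$, the largest integer $t$ with $\ln t<bN/(2q)-N^\delta$ satisfies Eq. (8) for some constant $a$ and all large $N$. The averaged error probability then does not vanish, although $F(\langle d^2\rangle)\le e^{b/2-N^\delta}\to0$. Both the capacity bound and self-averaging thus fail for every positive $\delta$ excluded by condition (4).

The power $\rho$ is what allows one inequality to cover all degrees of sparseness. With $\rho=1$, Eq. (5) is the averaged union bound, and it loses a term of order $N/q^2$ in $\ln t$. For $\beta<1/4$, that loss is too large to recover the theorem of Ref. [5]. It arises from rare sets of selected stimuli with small $d$, for which the union bound far exceeds one. Taking $\rho$ small discounts these sets. When $q<\sqrt N$, the remaining loss is of order $\sqrt N/q$, the size of the actual fluctuations of $d^2$.

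Finally, Eq. (5) holds for every $N$ and every $b\ge0$, so it also covers changes of stimulus intensity. Multiplying a nonselected stimulus by $\lambda\ge1$ replaces $b$ by $(1-\kappa)^2/\lambda^2$. In the sparse regime, the single-trial false-positive probability therefore still vanishes whenever $\lambda=o(\sqrt{N/q})$, in agreement with Ref. [5]. Our argument does rely on Gaussian statistics, which make the centroid independent of the residuals, and we make no claim for other stimulus distributions.

---

[1] J. Perez-Orive, O. Mazor, G. C. Turner, S. Cassenaer, R. I. Wilson, and G. Laurent, Science **297**, 359 (2002).

[2] F. Rosenblatt, Psychol. Rev. **65**, 386 (1958).

[3] T. M. Cover, IEEE Trans. Electron. Comput. **EC-14**, 326 (1965).

[4] E. Gardner, J. Phys. A **21**, 257 (1988).

[5] V. Itskov and L. F. Abbott, Phys. Rev. Lett. **101**, 018101 (2008).

[6] H. Ruben and R. E. Miles, J. Multivariate Anal. **10**, 1 (1980).

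[7] J. Grote, Z. Kabluchko, and C. Thäle, *Limit theorems for random simplices in high dimensions*, arXiv:1708.00471.

[8] B. Leroux and L. Rademacher, *Estranged facets and $k$-facets of Gaussian random point sets*, arXiv:2307.00687.

[9] R. G. Gallager, IEEE Trans. Inf. Theory **11**, 3 (1965).

[10] B. Grechuk, A. N. Gorban, and I. Y. Tyukin, *General stochastic separation theorems with optimal bounds*, arXiv:2010.05241.

[11] B. Grechuk, A. N. Gorban, E. Mirkes, and I. Y. Tyukin, *One-shot separation theorems*, arXiv:2612.31976.

[12] I. Tyukin, A. N. Gorban, C. Calvo, J. Makarova, and V. A. Makarov, *High-dimensional brain: A tool for encoding and rapid learning of memories by single neurons*, arXiv:1710.11227.
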